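\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[tiny]{titlesec}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{RECOVERY OF CONTINUOUS KOOPMAN SPECTRA BY DELAY-COORDINATE KERNELS:\\
THE SPACE-TIME LAPLACIAN LIMIT OF VECTOR-VALUED SPECTRAL ANALYSIS}

\bigskip
\textbf{Abstract}
\end{center}

Eigenfunctions of delay-coordinate kernels are widely used to separate timescales in chaotic data. Their infinite-delay theory, however, retains only the point spectrum of the Koopman operator, and yields no time-dependent pattern for a mixing system. We show that the continuous spectrum is recovered when the kernel bandwidth $\epsilon$ shrinks with the number of delays $Q$. Consider a $C^1$ flow with an ergodic measure whose zero Lyapunov exponents all come from the flow and its symmetries. Under observability and nondegeneracy conditions, the bistochastically normalized Gaussian kernel Laplacian of Vector-valued Spectral Analysis converges, in the strong resolvent sense, to an explicit space-time Laplacian. The attractor may be fractal and the hyperbolicity nonuniform. For scalar-valued kernels the limit is a multiple of the squared Koopman generator, so bands of kernel eigenvalues become ideal frequency filters. For uniformly hyperbolic systems, convergence holds whenever $\epsilon Q\log Q\to0$. This is sharp up to the logarithm: if $\epsilon Q\to\infty$, everything orthogonal to the zero-entropy factor is lost.

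\section{Introduction}

Chaotic dynamics in fluids, climate, and other extended systems produces signals in which many timescales overlap. A common way of separating them is to stack consecutive measurements into delay vectors and diagonalize a kernel on those vectors. Singular Spectrum Analysis (SSA) \cite{Ghil02} does this with a covariance kernel. Nonlinear Laplacian Spectral Analysis (NLSA) \cite{GM12} and the method of Berry et al.\ \cite{Berry13} use Gaussian kernels and diffusion maps \cite{CL06}. Vector-valued Spectral Analysis (VSA), introduced by Giannakis, Ourmazd, Slawinska, and Zhao \cite{VSA}, applies a Gaussian kernel to the delay vectors recorded at individual spatial points. Its eigenfunctions are entire spatiotemporal patterns, invariant under the symmetries of the dynamics.

The standard explanation for the success of these methods involves the Koopman group. At fixed bandwidth, as the number of delays grows, the kernel operator converges to a compact operator commuting with that group \cite{Gia19,DG19,VSA}. This limit annihilates the subspace associated with the continuous spectrum. The theory therefore describes the quasiperiodic part of a signal and discards the chaotic part, which is usually the reason for applying the methods.

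Much less is known about the chaotic part. For pure point spectrum with smooth eigenfunctions, the delay-coordinate metric converges to a flat metric, but this convergence breaks down for systems with expansion \cite{Gia19}. Berry et al.\ \cite{Berry13} regularize the metric by exponential weights and obtain a projection onto the most stable Oseledets direction. Giannakis \cite{Gia21} shows that pairs of kernel eigenfunctions form approximate Koopman eigenfunctions, with an error bound that depends on eigenvalue gaps and need not tend to zero for mixing systems. Cone kernels \cite{Gia15} produce diffusion along the flow by inserting the velocity into the kernel. Continuous spectra can also be computed by algorithms designed for that purpose \cite{KPM20,DGS21,CT24}, but these results do not identify what a delay kernel computes. Finally, \cite{VSA} reports a resemblance between VSA patterns and covariant Lyapunov vectors (CLVs), and leaves open whether the two are connected.

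In this paper we determine the limit of the Gaussian delay kernel, with bistochastic normalization, when the bandwidth decreases with the number of delays. For measures that are hyperbolic modulo symmetry, we prove that: a) The kernel Laplacian converges to a Laplacian in physical space and time, whose metric is the mean square space-time gradient of the signal; b) Among the CLVs, only the neutral ones carry diffusion in the limit; c) For NLSA, the spectral projections of the kernel converge to those of the modulus of the Koopman generator, including the continuous spectrum and without aliasing; and d) For uniformly hyperbolic systems the critical bandwidth is $1/Q$, up to a logarithm.

Small-bandwidth limits of bistochastic kernels have been studied for measures with densities in a fixed dimension \cite{MC19,WR21,AHMP25,SRM}. Here the measure may be singular and the dimension diverges. We use integration by parts along time and space, the directions in which the measure is automatically smooth. The resulting lower bound is modeled on the van Trees inequality \cite{GL95}. The upper bound rests on the principle, familiar in data assimilation \cite{PVT96}, that future observations constrain unstable perturbations and past observations constrain stable ones.

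Section~\ref{secBack} describes the systems under study, and Section~\ref{secForm} the kernel and the limit operator. Section~\ref{secProp} states the main theorems and reduces them to an upper bound on energies. Section~\ref{secData} treats finite data, Section~\ref{secApp} gives applications, and Section~\ref{secConc} concludes. Four appendices contain the remaining proofs.

\section{\label{secBack}Background}

\subsection{Dynamical system and space-time derivatives}

Let $\Phi^t$ be a flow on a finite-dimensional smooth manifold $X$, jointly $C^1$ in $(t,x)$. Let $\mu$ be an invariant probability measure with compact support $A$, ergodic for $\Phi^\tau$, where $\tau>0$ is a fixed sampling interval. The spatial domain $Y$ is a compact smooth manifold without boundary, with a smooth positive probability density $\nu$. Finite sets are allowed, and a one-point $Y$ gives the setting of NLSA. Put
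\[
\Omega=X\times Y,\qquad \rho=\mu\times\nu,\qquad M=A\times Y,\qquad T=\Phi^\tau\times\mathrm{id},\qquad f_q=f\circ T^q .
\]
The Koopman group $U^t=e^{tV}$ acts on $H_X=L^2(\mu)$ and $H_\Omega=L^2(\rho)$ by composition with the flow. Functions are real-valued unless stated otherwise. Lengths refer to auxiliary Riemannian metrics on $X$ and $Y$.

A compact Lie group $G$, possibly trivial, has a $C^1$ action on $X$ and a smooth action on $Y$. These actions preserve $\mu$ and $\nu$, and the first commutes with the flow. Let $H_G\subseteq H_\Omega$ be the subspace invariant under the diagonal action, and $K_\omega$ the tangent space of the orbit $G\omega$ at $\omega$. The signal is a $G$-invariant $C^1$ map $F:\Omega\to\R^m$. The main example is an equivariant partial differential equation (PDE) with $F(x,y)=x(y)$, as in \cite{VSA}.

A function $f$ on $M$ defines the patterns $(t,y)\mapsto f(\Phi^tx,y)$. We write $f\in C^k_{\rm st}$ if these are $C^k$, with derivatives of order at most $k$ jointly continuous in $(x,t,y)$. We assume $F\in C^2_{\rm st}$. The differential of the pattern at $(0,y)$ is denoted by $Df(x,y)$. It acts on $N_y=\R\times T_yY$, and $Df_q=(Df)\circ T^q$. The symbol $d$ denotes the full differential on $\Omega$.

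A \emph{test field} is a $C^1_{\rm st}$ section $\xi=(\xi^0,\xi^Y)$ of $N$ over $M$. Set $\xi f=Df\,\xi$ and $\dv\xi=V\xi^0+\dv_\nu\xi^Y$. Invariance of $\mu$ and the divergence theorem on $Y$ give
\begin{equation}\label{eqIBP}
\int \xi f\,d\rho=-\int f\dv\xi\,d\rho,\qquad f\in C^1_{\rm st}.
\end{equation}

\subsection{Delay-coordinate maps and covariant Lyapunov vectors}

A \emph{window} $W$ is a set of $Q$ consecutive integers. Its delay-coordinate map is
\[
Z=Z_W=Q^{-1/2}(F_q)_{q\in W}:\Omega\to\R^{mQ}.
\]
A sequence of windows $W=\{-n_-,\dots,n_+\}$ is \emph{balanced} if $Q\to\infty$ and $\liminf\min(n_-,n_+)/Q>0$. We say that $W$ \emph{resolves} $\omega\in M$ if
\[
\{\omega'\in M: Z_W(\omega')=Z_W(\omega)\}=G\omega\quad\text{and}\quad \ker dZ_W(\omega)=K_\omega .
\]
Every larger window then resolves $\omega$ as well. A point is \emph{resolved} if some window resolves it.

The signal defines the following quadratic forms on $N_y$, where $\omega=(x,y)$:
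\[
\Sigma_W(\omega)(\zeta)=\frac1Q\sum_{q\in W}|DF(T^q\omega)\zeta|^2,\qquad \Sigma_y(\zeta)=\int_X|DF(x,y)\zeta|^2\,d\mu(x).
\]
By the mean ergodic theorem, $\Sigma_W\to\Sigma$ in $L^2(\rho)$ as $Q\to\infty$.

The Oseledets theorem \cite{Arnold98} gives a splitting $T_xX=E^s_x\oplus E^0_x\oplus E^u_x$ for almost every $x$. The summands are spanned by the CLVs with negative, zero, and positive exponents. We write $E=E^s\oplus E^u$. Our hypotheses are the following.
\begin{enumerate}
\item[(H1)] \emph{Nondegeneracy.} $\Sigma_y$ is positive definite for every $y$.
\item[(H2)] \emph{Hyperbolicity modulo symmetry.} For almost every $x$, the space $E^0_x$ is spanned by the generators of the flow and of the $G$-action at $x$.
\item[(H3)] \emph{Observability.} There is a state $x_0\in A$ such that $(x_0,y)$ is resolved for every $y\in Y$.
\end{enumerate}
Condition (H3) asks for the conclusion of the delay embedding theorems \cite{SYC91}, modulo symmetry, at a single state. It is automatic when $Y$ is a point and $F$ is an embedding.

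\section{\label{secForm}Small-bandwidth VSA formalism}

\subsection{Kernel and Markov normalization}

We use the Gaussian VSA kernel $k(\omega,\omega')=\exp(-|Z(\omega)-Z(\omega')|^2/\epsilon)$. Since $k$ is continuous, symmetric, and positive, there is a unique positive continuous function $a$ on $M$ such that
\begin{equation}\label{eqSink}
p(\omega,\omega')=a(\omega)k(\omega,\omega')a(\omega')\quad\text{satisfies}\quad\int p(\omega,\omega')\,d\rho(\omega')=1
\end{equation}
for all $\omega\in M$ \cite{Nuss93}. This is the Sinkhorn, or bistochastic, normalization. It is obtained by iterating the right and left normalizations that are applied once in \cite{VSA}. By \eqref{eqSink}, $a$ is a smooth function of $Z$.

The integral operator $P=P_{W,\epsilon}$ with kernel $p$ is compact, self-adjoint, and Markov, and its range lies in $H_G$. As Gaussian kernels are positive semidefinite, $0\le P\le I$. The kernel Laplacian on $H_G$ and its energy are
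\[
L_{W,\epsilon}=\frac4\epsilon(I-P_{W,\epsilon}),\qquad \cE_{W,\epsilon}(f)=\langle f,L_{W,\epsilon}f\rangle .
\]
We write $\phi_j$ for orthonormal eigenfunctions of $L_{W,\epsilon}$, and $\eta_j$ for the eigenvalues.

The subscript $Q$ in place of $W$ refers to the causal window $\{1-Q,\dots,0\}$ of \cite{VSA}. Moving a window only shifts the eigenfunctions in time, because
\begin{equation}\label{eqShift}
P_{W+q,\epsilon}=U^{q\tau}P_{W,\epsilon}U^{-q\tau}.
\end{equation}
In SSA and NLSA, a signal is reconstructed by filtering each delayed copy, shifting back, and averaging \cite{Ghil02,GM12}. For a filter $\varphi$, this is the operator
\[
\mathcal R_{Q,\epsilon}(\varphi)=\frac1Q\sum_{q=0}^{Q-1}U^{q\tau}\varphi(L_{Q,\epsilon})U^{-q\tau}.
\]

\subsection{The space-time Laplacian}

Let $\mathcal W$ consist of those $f\in H_\Omega$ for which there is an $L^2$ section $Df$ of $N^*$ satisfying \eqref{eqIBP} for all test fields. Under (H1), define
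\[
\cE(f)=\int\Sigma_y^{-1}(Df)\,d\rho\quad\text{for }f\in\mathcal W,
\]
where $\Sigma_y^{-1}$ is the dual quadratic form, and put $\cE(f)=\infty$ otherwise. This form is closed, densely defined, and invariant under $G$ and $U^t$. Its restriction to $H_G$ defines a nonnegative self-adjoint operator commuting with $U^t$,
\[
\Delta=-\dv(\Sigma^{-1}D\,\cdot\,),
\]
which we call the \emph{space-time Laplacian}. It acts on each pattern as an elliptic operator on $\R\times Y$, and involves no derivative along a stable or unstable CLV.

\section{\label{secProp}Properties of the decomposition in the infinite-delay limit}

\subsection{Correspondence with the continuous Koopman spectrum}

\begin{thm}\label{thmMain}
Assume (H1)--(H3). There are numbers $\epsilon_Q>0$ such that, along every balanced sequence of windows with $0<\epsilon\le\epsilon_Q$,
\[
L_{W,\epsilon}\longrightarrow\Delta\quad\text{in the strong resolvent sense on }H_G .
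\]
Let $\varphi$ be a bounded continuous function, or the indicator of an interval whose endpoints are not eigenvalues of $\Delta$. Then, for every $f\in H_G$ and $t>0$, we have in norm
\begin{equation}\label{eqMain}
\varphi(L_{W,\epsilon})f\to\varphi(\Delta)f,\qquad
\mathcal R_{Q,\epsilon}(\varphi)f\to\varphi(\Delta)f,\qquad
P_{W,\epsilon}^{\lfloor4t/\epsilon\rfloor}f\to e^{-t\Delta}f .
\end{equation}
\end{thm}

Like the fixed-bandwidth limit in \cite{VSA}, the operator $e^{-t\Delta}$ commutes with the Koopman group. In contrast to that limit, it is injective on $H_G$, so no part of the signal is lost. For scalar-valued kernels it is a function of the generator itself.

\begin{cor}\label{corNLSA}
In Theorem~\ref{thmMain}, let $Y$ be a point and $G$ trivial. Put $\sigma=\|VF\|$ and $\alpha_j=\sigma\sqrt{\eta_j}$. For every $f\in H_X$, every interval $I$ whose endpoints are not eigenvalues of $|V|$, and every $t\in\R$,
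\[
\sum_{\alpha_j\in I}\langle\phi_j,f\rangle\phi_j\to1_I(|V|)f,\qquad
\sum_j\langle\phi_j,f\rangle^2\cos(\alpha_jt)\to\langle f,U^tf\rangle .
\]
\end{cor}

\begin{proof}
Here $\Delta=-V^2/\sigma^2$. Apply \eqref{eqMain} to an indicator and to $\varphi(\eta)=\cos(t\sigma\sqrt\eta)$.
\end{proof}

Thus each kernel eigenvalue labels a frequency, and the variances explained by the eigenfunctions converge weakly to the one-sided power spectrum of $f$. Since $\tau$ is fixed, this includes frequencies above the Nyquist frequency $\pi/\tau$. The constant $\sigma$ only sets the unit of frequency. When continuous spectrum is present, analyticity of the cosine shows that $\sigma$ is the only positive number with $2\cos(\tau\sigma\sqrt\Delta)=U^\tau+U^{-\tau}$.

Hypothesis (H2) cannot be omitted. For an ergodic linear flow on the flat torus $\mathbb T^2\subset\R^4$, with $F$ the inclusion, the kernel does not depend on $W$, and the limit is the full Laplacian of the torus.

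\subsection{The critical bandwidth}

The numbers $\epsilon_Q$ become explicit under a uniform version of the hypotheses.
\begin{enumerate}
\item[(U)] Every point of $M$ is resolved, and $G$ acts freely on $M$. The generators of the action of $\R\times G$ are linearly independent on $A$, and span a bundle $E^0$. There is a continuous flow-invariant splitting $T_AX=E^s\oplus E^0\oplus E^u$, with $E^s$ and $E^u$ uniformly exponentially contracted in forward and backward time, respectively.
\end{enumerate}

\begin{thm}\label{thmUnif}
Condition (U) implies (H1)--(H3). Under (U), the conclusions of Theorem~\ref{thmMain} hold along every balanced sequence with $\epsilon Q\log Q\to0$.
\end{thm}

Above the scale $1/Q$ the behavior is different. Let $\Pi$ be the Pinsker $\sigma$-algebra of $(\Phi^\tau,\mu)$, that is, its largest zero-entropy factor. The next result needs none of (H1)--(H3), and is proved in Appendix~\ref{appEnt}.

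\begin{thm}\label{thmPinsker}
Let $f\in H_\Omega$ be orthogonal to $L^2(X,\Pi,\mu)\otimes L^2(\nu)$. If $Q\to\infty$ and $\epsilon Q\to\infty$, then
\[
\frac1Q\sum_{q=0}^{Q-1}\|P_{Q,\epsilon}U^{-q\tau}f\|^2\to0 .
\]
\end{thm}

Suppose in addition that $f\in H_G$ and $\epsilon\to0$. A bounded band $I$ of eigenvalues of $L_{Q,\epsilon}$ eventually corresponds to eigenvalues of $P_{Q,\epsilon}$ above $1/2$. Hence $\mathcal R_{Q,\epsilon}(1_I)f\to0$ for every bounded $I$, which is incompatible with \eqref{eqMain} unless $f=0$.

\subsection{Increments of the kernel Markov chain}

Let $(\omega,\omega')$ have law $p\,d\rho\,d\rho$. This law is symmetric and has marginals $\rho$. We write $\EE$ and $\|\cdot\|$ for its expectation and $L^2$ norm, and abbreviate $f=f(\omega)$, $f'=f(\omega')$. Then
\[
\cE_{W,\epsilon}(f)=\frac2\epsilon\|f'-f\|^2 .
\]

\begin{lem}\label{lemGauss}
For every bounded measurable $\chi\ge0$ on $M$ and every $v\in\R^{mQ}$,
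\[
\EE\big[\chi\chi'e^{v\cdot(Z'-Z)}\big]\le e^{\epsilon|v|^2/4}\,\EE[\chi\chi'],\qquad
\EE\big[\chi\chi'(v\cdot(Z'-Z))^2\big]\le\frac\epsilon2|v|^2\|\chi\|^2 .
\]
In particular, $\|Z'-Z\|^2\le mQ\epsilon/2$. For $q\in W$, each component of $F_q'-F_q$ has second moment at most $Q\epsilon/2$, and exceeds $r$ in modulus with probability at most $2e^{-r^2/(Q\epsilon)}$.
\end{lem}

\begin{proof}
Let $\lambda$ be the image of the measure $\chi a\rho$ under $Z$, and put
\[
\Psi(b)=\iint e^{-|z'-z-b|^2/\epsilon}\,d\lambda(z)\,d\lambda(z').
\]
Completing the square shows that the first expectation equals $e^{\epsilon|v|^2/4}\Psi(\epsilon v/2)$. The Fourier transform of $\Psi$ is a Gaussian times $|\hat\lambda|^2$, so $\Psi(b)\le\Psi(0)=\EE[\chi\chi']$. For the second inequality, replace $v$ by $sv$ and compare second-order terms at $s=0$. The first-order term vanishes by symmetry, and $\EE[\chi\chi']\le\|\chi\|^2$. The remaining claims follow with $\chi=1$ and the Chernoff bound.
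\end{proof}

For a test field $\xi$, define
\[
J=(Z'-Z)\cdot\xi Z,\qquad\beta=\EE[J\mid\omega],\qquad R=(Z'-Z)\cdot\big(\xi Z-(\xi Z)'\big).
\]

\begin{lem}\label{lemScore}
For every $f\in H_\Omega$,
\begin{align}
\EE[(J-\beta)(f'-f)]&=-\frac\epsilon2\langle Pf,\dv\xi\rangle,\label{eqS1}\\
\frac2\epsilon\|J-\beta\|^2&=\int\Sigma_W(\xi)\,d\rho+O(\sqrt{Q\epsilon}),\label{eqS2}\\
\|\beta\|&\le\|R\|+\frac\epsilon2\|\dv\xi\| .\label{eqS3}
\end{align}
The implied constant depends only on the system and on the $C^1_{\rm st}$ norm of $\xi$.
\end{lem}

\begin{proof}
Let $\xi$ act on the variable $\omega$. Then $\xi\log p=\xi\log a+2J/\epsilon$. Differentiating \eqref{eqSink} gives $\xi\log a=-2\beta/\epsilon$, so $\xi p=(2/\epsilon)(J-\beta)p$. By \eqref{eqIBP},
\begin{equation}\label{eqStein}
\EE[(J-\beta)h]=-\frac\epsilon2\,\EE[\xi h+h\dv\xi]
\end{equation}
for $h=f'$ and for $h=J$. The first choice gives \eqref{eqS1}, since $\EE[(J-\beta)f]=0$. For the second choice, the left side is $\|J-\beta\|^2$, and
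\[
\xi J=-\Sigma_W(\xi)+(Z'-Z)\cdot\xi\xi Z .
\]
Space-time derivatives commute with $T$, so $|\xi Z|$ and $|\xi\xi Z|$ are bounded independently of $W$. Lemma~\ref{lemGauss} now gives \eqref{eqS2}.

Finally, $R=J+J^*$ with $J^*(\omega,\omega')=J(\omega',\omega)$, and $\EE[J^*\beta']=\|\beta\|^2$ by symmetry. Together with \eqref{eqStein} for $h=\beta'$, this yields
\[
\EE[R\beta']=\|\beta\|^2+\langle\beta,P\beta\rangle-\frac\epsilon2\langle P\beta,\dv\xi\rangle .
\]
Since $0\le P\le I$, inequality \eqref{eqS3} follows.
\end{proof}

\subsection{Convergence of the energies}

The lower bound requires neither hyperbolicity nor observability.

\begin{prop}\label{propLow}
Assume (H1), and let $Q\to\infty$ with $Q\epsilon\to0$. If $f^{(n)}\to f$ weakly in $H_G$ along this sequence, then $\liminf\cE_{W,\epsilon}(f^{(n)})\ge\cE(f)$.
\end{prop}

\begin{proof}
Passing to a subsequence, we may assume that the energies converge to a finite limit $\Lambda$. Then $\|(I-P)f^{(n)}\|^2\le(\epsilon/4)\cE_{W,\epsilon}(f^{(n)})\to0$, so $Pf^{(n)}\to f$ weakly. By \eqref{eqS1}, \eqref{eqS2}, and the Cauchy--Schwarz inequality,
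\[
\langle Pf^{(n)},\dv\xi\rangle^2\le\Big(\int\Sigma_W(\xi)\,d\rho+o(1)\Big)\,\cE_{W,\epsilon}(f^{(n)}).
\]
In the limit, $\langle f,\dv\xi\rangle^2\le\Lambda\int\Sigma(\xi)\,d\rho$ for every test field. The Riesz representation theorem gives $f\in\mathcal W$ and $\cE(f)\le\Lambda$.
\end{proof}

By a \emph{core} we mean a subset of $\mathcal W\cap H_G$ that is dense for the norm $(\|f\|^2+\cE(f))^{1/2}$.

\begin{prop}\label{propUp}
(a) Under (H1)--(H3), there are a core and numbers $0<\epsilon_Q\le Q^{-2}$ such that
\begin{equation}\label{eqUp}
\limsup\cE_{W,\epsilon}(f)\le\cE(f)
\end{equation}
for all $f$ in the core and all balanced sequences with $\epsilon\le\epsilon_Q$.

(b) Condition (U) implies (H1)--(H3). Under (U), there is a core on which \eqref{eqUp} holds for all balanced sequences with $\epsilon Q\log Q\to0$.
\end{prop}

The two parts are proved in Appendices~\ref{appHyp} and~\ref{appUnif}.

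\begin{proof}[Proof of Theorems~\ref{thmMain} and~\ref{thmUnif}]
Let $f\in\mathcal W\cap H_G$. Approximating $f$ sufficiently slowly by elements of the core, we obtain from Proposition~\ref{propUp} a sequence $f^{(n)}\to f$ in norm with $\limsup\cE_{W,\epsilon}(f^{(n)})\le\cE(f)$. This property and Proposition~\ref{propLow} are the definition of Mosco convergence. For closed nonnegative forms, Mosco convergence is equivalent to strong resolvent convergence \cite[Theorem~2.4.1]{Mosco94}.

Strong resolvent convergence implies the first limit in \eqref{eqMain} for the stated filters \cite[Theorems~VIII.20 and~VIII.24]{RS80}. The third limit follows because $(1-s)^{\lfloor4t/\epsilon\rfloor}-e^{-4ts/\epsilon}\to0$ uniformly on $[0,1]$. For the second, fix $\theta>0$. By \eqref{eqShift}, the terms of $\mathcal R_{Q,\epsilon}(\varphi)f$ with $\theta Q\le q\le(1-\theta)Q$ converge to $\varphi(\Delta)f$. The convergence is uniform in $q$, since it holds along every balanced sequence. The other terms contribute $O(\theta)$, and $\theta$ is arbitrary.
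\end{proof}

\section{\label{secData}Data-driven approximation}

As in \cite{VSA}, let $\rho_N$ be finitely supported probability measures, carried by a common compact set $\mathcal V\supseteq M$ and converging weakly to $\rho$. Such measures arise from a spatial quadrature rule and a bounded orbit in the basin of $\mu$. Let $a_N$, $P_N$, and $L_N$ be defined with $\rho_N$ in place of $\rho$. They are computed by scaling a finite kernel matrix.

\begin{prop}
Fix $W$ and $\epsilon$. For $f,g\in C(\mathcal V)$ invariant under $G$, and continuous $\varphi$,
\[
\langle g,\varphi(L_N)f\rangle_{L^2(\rho_N)}\to\langle g,\varphi(L_{W,\epsilon})f\rangle\qquad(N\to\infty).
\]
\end{prop}

\begin{proof}
Extend $a_N$ to $\mathcal V$ by $a_N(\omega)=1/\int k(\omega,\cdot)a_N\,d\rho_N$, and let $b=\operatorname{diam}Z(\mathcal V)$. Since $k\le1$, we have $\int a_N\,d\rho_N\ge1$. Since $k\ge e^{-b^2/\epsilon}$, it follows that
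\begin{equation}\label{eqAbound}
e^{-b^2/\epsilon}\le a_N\le e^{b^2/\epsilon}.
\end{equation}
The $a_N$ are therefore equicontinuous. Every uniform limit point solves \eqref{eqSink}, so $a_N$ converges uniformly to the corresponding extension of $a$. Consequently $\langle g,P_N^nf\rangle_{L^2(\rho_N)}\to\langle g,P^nf\rangle$ for each $n$. All spectra lie in $[0,1]$, and polynomial approximation completes the proof.
\end{proof}

In particular, the power spectrum in Corollary~\ref{corNLSA} is an iterated limit of quantities computed from one orbit.

\section{\label{secApp}Applications to chaotic flows and pattern-forming systems}

\subsection{Lorenz 63 and Anosov flows}

The SRB measure of the Lorenz 63 system at the classical parameters is mixing, and has one positive, one zero, and one negative exponent \cite{Tucker02,LMP05}. With $Y$ a point and $F$ the identity of $\R^3$, conditions (H1)--(H3) hold for every $\tau$. The fixed-bandwidth limit of the kernel has rank one \cite{DG19}, whereas Corollary~\ref{corNLSA} recovers the power spectrum of every real observable in $L^2(\mu)$.

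Consider next a smooth mixing Anosov flow with its SRB measure, observed through a smooth embedding. Then (U) holds, and $\Pi$ is trivial because the flow is Bernoulli \cite{Ratner74}. Let $\epsilon=Q^{-\gamma}$. For $\gamma>1$, eigenvalue bands converge to ideal frequency filters by Theorem~\ref{thmUnif}. For $0<\gamma<1$, the reconstruction of every mean-zero observable from every bounded band tends to zero by Theorem~\ref{thmPinsker}.

\subsection{Translation-invariant systems}

Let $Y$ be a circle and $G$ its rotation group. Then $\Sigma$ is constant, and completing the square gives
\begin{equation}\label{eqCircle}
\Delta=-\frac{(V+c\,\partial_y)^2}{\|VF+c\,\partial_yF\|^2}-\frac{\partial_y^2}{\|\partial_yF\|^2},\qquad
c=-\frac{\langle VF,\partial_yF\rangle}{\|\partial_yF\|^2}.
\end{equation}
The number $c$ is the least-squares drift velocity of the pattern. A band of VSA eigenvalues therefore selects an elliptical annulus in the wavenumber--frequency plane of the comoving frame. Such an annulus can contain many wavenumbers, so the limiting patterns need not be separable in $x$ and $y$.

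Examples satisfying (U) are given by drifting patterns $F=w(x_0,y-\vartheta)$. Here $x_0$ follows a smooth Anosov flow on $X_0$, the phase obeys $\dot\vartheta=b(x_0)$ with $b$ smooth, and $w$ is a smooth map for which a finite delay map embeds $X_0\times Y$. Any weak-mixing invariant measure that is uniform in $\vartheta$ may be used.

For the mean-zero Kuramoto--Sivashinsky equation, which is the model examined numerically in \cite{VSA}, (H2) says that the only zero exponents are the two due to time and space translation. We do not prove the hypotheses for its chaotic regimes, so for that equation \eqref{eqCircle} is a conditional result.

\section{\label{secConc}Conclusions}

The loss of the continuous spectrum in the infinite-delay theory of kernel methods is a consequence of holding the bandwidth fixed. At sufficiently small bandwidth, hyperbolicity suppresses diffusion along the stable and unstable CLVs, and ergodic averaging fixes the diffusivity along the neutral ones. What remains is a Laplacian in physical space and time. This explains timescale separation for mixing systems in this regime, and gives a precise connection between VSA and CLVs.

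The results concern spectral bands, as is natural when the limit has continuous spectrum, and make no claim about individual eigenfunctions. They use the bistochastic normalization and do not cover the single-step normalization or the variable bandwidth of \cite{VSA}. Explicit values of $\epsilon_Q$ for nonuniformly hyperbolic systems, the logarithmic gap between Theorems~\ref{thmUnif} and~\ref{thmPinsker}, and the required sample size are left open.

\appendix

\section{Resolved points and cores}

\begin{lem}\label{lemSlice}
Suppose that $W$ resolves $\omega$. There are a $C^1$ disc $S\subset\Omega$ through $\omega$ and an open set $B\ni Z(\omega)$ such that $Z|_S$ is a bi-Lipschitz $C^1$ embedding, $GS$ is open, and $M\cap Z^{-1}(B)\subset GS$. Moreover, $W$ resolves every point of $M\cap Z^{-1}(B)$.
\end{lem}

\begin{proof}
Choose $S$ with $T_\omega S\oplus K_\omega=T_\omega\Omega$. If $S$ is small, then $Z|_S$ is a bi-Lipschitz embedding and the action map $G\times S\to\Omega$ is a submersion. Thus $GS$ is open. Let $B$ be the complement of the compact set $Z(M\setminus GS)$, which does not contain $Z(\omega)$. On $GS$, the $G$-invariant map $Z$ separates orbits and has $\ker dZ=K$. This proves the last claim.
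\end{proof}

Hence the resolved points form an open subset of $M$, invariant under $G$ and $T$. Every compact set of resolved points is resolved by a single window.

Let $\mathcal C_0$ be the set of $G$-invariant $C^1$ functions on $\Omega$ that lie in $C^2_{\rm st}$. Let $\mathcal C$ be the set of $G$-invariant $C^1$ functions on $\Omega$ whose support meets $M$ only at resolved points.

\begin{lem}\label{lemCore}
Under (H1), $\mathcal C_0$ is a core. If (H3) also holds, then almost every point is resolved and $\mathcal C$ is a core.
\end{lem}

\begin{proof}
Let $\mathcal D$ be the span of the functions $\int\psi(t)\,u\circ\Phi^t\,dt$ with $u\in C^1(X)$ and $\psi\in C_c^\infty(\R)$. This space is dense in $H_X$, invariant under $U^t$, and contained in the domain of $V$. It is therefore an operator core for $V$.

Let $e_j$ be orthonormal eigenfunctions of $-\dv_\nu\nabla$ on $Y$, with eigenvalues $\kappa_j$, and expand $f\in\mathcal W$ as $\sum_jc_j\otimes e_j$. Test \eqref{eqIBP} with the fields $(ue_j,0)$ and $(0,u\nabla e_j)$, where $u\in\mathcal D$. The first shows that $c_j$ lies in the domain of $V$, and that $Vc_j$ is the $j$-th coefficient of the time component of $Df$. The second gives $\int_YDf(0,\nabla e_j)\,d\nu=\kappa_jc_j$. By Bessel's inequality,
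\[
\sum_j\big(\|Vc_j\|^2+\kappa_j\|c_j\|^2\big)<\infty,
\]
so the expansion converges in the form norm. Hence $\mathcal D\otimes C^\infty(Y)$ is dense in $\mathcal W$. Averaging over $G$ shows that $\mathcal C_0$ is a core.

Now let $O$ be the set of $x\in A$ such that $(x,y)$ is resolved for every $y$. It is open in $A$, invariant under $G$ and $\Phi^\tau$, and nonempty by (H3). It therefore contains every point whose $\Phi^\tau$-orbit is dense in $A$. Those points form a flow-invariant set of full measure. Thus $\mu(O)=1$, and
\[
A_*=\bigcup_{0\le t\le\tau}\Phi^t(A\setminus O)
\]
is a compact null set, invariant under $G$ and the flow.

Choose $G$-invariant $C^1$ functions $\psi_n:X\to[0,1]$ that vanish near $A_*$ and satisfy $\int\psi_n\,d\mu\to1$. Put $\chi_n=n^{-1}\int_0^n\psi_n\circ\Phi^t\,dt$. Then $\chi_n$ vanishes near $A_*$, $\chi_n\to1$ in $H_X$, and $|V\chi_n|\le1/n$. For $f\in\mathcal C_0$, the functions $\chi_nf$ belong to $\mathcal C$ and converge to $f$ in the form norm.
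\end{proof}

\section{\label{appHyp}Upper bound for hyperbolic measures}

For $v\in T_\omega\Omega$ and a $C^1$ function $f$, put
\[
\Gamma_W(v)=\sum_{q\in W}|dF_q\,v|^2,\qquad \ell_W(f)(\omega)=\sup\{(df\,v)^2:\Gamma_W(v)\le1\}.
\]
Fix $f\in\mathcal C$, and a window $W_0$ resolving every point of $M\cap\supp f$.

\subsection{The small-bandwidth limit at a fixed window}

\begin{lem}\label{lemFixed}
For every $W\supseteq W_0$, the function $\ell_W(f)$ is bounded on $M$, and
\[
\limsup_{\epsilon\to0}\cE_{W,\epsilon}(f)\le Q\int\ell_W(f)\,d\rho .
\]
\end{lem}

\begin{proof}
On $M$ we have $f=\hat f\circ Z$ for a function $\hat f$ on $Z(M)$. Near a point of $Z(M\cap\supp f)$, Lemma~\ref{lemSlice} places $Z(M)$ inside the $C^1$ submanifold $Z(S)$, on which $\hat f$ extends to the $C^1$ function $f\circ(Z|_S)^{-1}$. Let $w$ be its gradient along that submanifold. Near all other points of $Z(M)$ the function $\hat f$ vanishes, and we put $w=0$.

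In either case, $w(Z(\omega))$ is the unique vector in $\ran dZ(\omega)$ with $df=w\cdot dZ$. Thus $w$ is well defined and continuous on $Z(M)$, and $|w(Z)|^2=Q\ell_W(f)$. By compactness,
\[
\hat f(z')-\hat f(z)=w(z)\cdot(z'-z)+o(|z'-z|)
\]
uniformly on $Z(M)$. For fixed $W$, Lemma~\ref{lemGauss} gives $\EE|Z'-Z|^{2n}=O(\epsilon^n)$ for each $n$. Hence $\|f'-f-w(Z)\cdot(Z'-Z)\|=o(\sqrt\epsilon)$.

Given $0<\delta<1$, choose finitely many vectors $w_i$ and Lipschitz functions $\chi_i\ge0$ on $Z(M)$ such that $\sum\chi_i^2=1$ and $|w-w_i|\le\delta$ on $\supp\chi_i$. Regard the $\chi_i$ as functions on $M$. Then
\[
0\le1-\sum_i\chi_i\chi_i'=\frac12\sum_i(\chi_i-\chi_i')^2\le C_\delta|Z'-Z|^2 .
\]
With constants $C$ independent of $\delta$ and $\epsilon$, Lemma~\ref{lemGauss} yields
\begin{align*}
\EE\big(w(Z)\cdot(Z'-Z)\big)^2
&\le\sum_i\EE\big[\chi_i\chi_i'(w_i\cdot(Z'-Z))^2\big]+C\delta\epsilon+O_\delta(\epsilon^2)\\
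&\le\frac\epsilon2\int|w(Z)|^2\,d\rho+C\delta\epsilon+O_\delta(\epsilon^2).
\end{align*}
Multiply by $2/\epsilon$, and let $\epsilon\to0$ and then $\delta\to0$.
\end{proof}

\subsection{The infinite-delay limit}

Pointwise control of $Q\ell_W(f)$ would not suffice, because this function may be of order $Q$ where hyperbolicity is weak. We first average along orbits, which turns it into a bounded trace.

\begin{lem}\label{lemLong}
Along every balanced sequence, $\limsup Q\int\ell_W(f)\,d\rho\le\cE(f)$.
\end{lem}

\begin{proof}
Fix $\delta>0$ with $4\delta<\liminf\min(n_-,n_+)/Q$. Put $n=\lfloor\delta Q\rfloor$ and
\[
W'=\{-n_-+n,\dots,n_+-n\},\qquad W''=\{-n_-+3n,\dots,n_+-3n\}.
\]

\emph{Step 1: a bounded majorant.} For $|j|\le n$ we have $\ell_W(f)\circ T^j=\ell_{W+j}(f_j)\le\ell_{W'}(f_j)$. By invariance of $\rho$,
\begin{equation}\label{eqAvg}
(2n+1)\int\ell_W(f)\,d\rho\le\int\Theta\,d\rho,\qquad\Theta=\sum_{|j|\le n}\ell_{W'}(f_j).
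\end{equation}
By Lemma~\ref{lemFixed}, $(df\,v)^2\le C\Gamma_{W_0}(v)$ on $M$. For large $Q$ it follows that
\[
\sum_{|j|\le n}(df_j\,v)^2\le C|W_0|\,\Gamma_{W'}(v).
\]
Take a $\Gamma_{W'}$-orthonormal basis $(v_i)$ of a complement of the null space of $\Gamma_{W'}$. Then
\begin{equation}\label{eqTrace}
\Theta=\sum_i\sum_{|j|\le n}(df_j\,v_i)^2\le C|W_0|\dim\Omega\quad\text{on }M .
\end{equation}

\emph{Step 2: stable and unstable vectors.} We claim that there is $c>0$ such that, for almost every $\omega=(x,y)$ and all large $Q$,
\begin{equation}\label{eqEdge}
\max_{q\in W''}|dT^qv|\le e^{-cQ}\,\Gamma_{W'}(v)^{1/2}\qquad\text{for all }v\in E_x .
\end{equation}
Write $v=\sum v_i$ in the Oseledets splitting. Let $\lambda_i\ne0$ be the corresponding exponents of $\Phi^\tau$, and $\lambda=\min|\lambda_i|$. Growth rates are uniform on each Oseledets space, and the angles of the splitting decay subexponentially \cite{Arnold98}. Hence
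\begin{equation}\label{eqOsel}
|dT^qv|=e^{o(Q)}\max_ie^{\lambda_iq}|v_i|,
\end{equation}
uniformly in $|q|\le Q$ and $v\in E_x$.

Almost every point is resolved, and $K_\omega\cap E_x=\{0\}$ by (H2). So almost every $\omega$ lies in one of the sets
\[
B_l=\{\omega:\Gamma_{\{-l,\dots,l\}}(v)\ge|v|^2/l\text{ for all }v\in E_x\},\qquad l\in\mathbb N .
\]
By Birkhoff's theorem, almost every point of $B_l$ returns to $B_l$ with a positive limiting frequency in both time directions. For large $Q$ there are therefore return times $q_+$ and $q_-$ with $n_\pm-2n\le\pm q_\pm\le n_\pm-3n/2$. At these times $\Gamma_{W'}(v)\ge|dT^{q_\pm}v|^2/l$. Moreover, $e^{\lambda_iq}\le e^{-\lambda n}\max_\pm e^{\lambda_iq_\pm}$ for all $i$ and all $q\in W''$. Now \eqref{eqOsel} gives \eqref{eqEdge} with $c=\lambda\delta/2$. If $E=\{0\}$, there is nothing to prove.

\emph{Step 3: the pointwise limit.} Fix a typical $\omega$, and let $\Gamma_{W'}(v)\le1$. By (H2), we can write $v=v_K+\zeta+v_E$ with $v_K\in K_\omega$, $\zeta\in N_y$, and $v_E\in E_x$. Here $\zeta$ is viewed as a tangent vector by means of the generator of the flow. The component $v_K$ is annihilated by every $dF_q$ and $df_j$. Put $s=\max_{q\in W''}|dT^qv_E|$. By \eqref{eqEdge} and the triangle inequality,
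\[
s\le e^{-cQ}\big(1+C\sqrt Q\,|\zeta|\big),\qquad\Gamma_{W''}(\zeta)^{1/2}\le1+C\sqrt Q\,s .
\]
Birkhoff's theorem and (H1) give $\Gamma_{W''}(\zeta)=(1-6\delta+o(1))\,Q\,\Sigma_y(\zeta)$. Therefore, uniformly in $v$,
\[
\Sigma_y(\zeta)\le\frac{1+o(1)}{(1-6\delta)Q},\qquad s\le Ce^{-cQ}.
\]
For $|j|\le n$ we have $j\in W''$, and so $df_j\,v=Df(T^j\omega)\zeta+O(s)$. Taking the supremum over $v$,
\[
\ell_{W'}(f_j)(\omega)\le\frac{\Sigma_y^{-1}(Df(T^j\omega))+o(1)}{(1-6\delta)Q},
\]
uniformly in $|j|\le n$. A further application of Birkhoff's theorem gives
\[
\limsup\Theta(\omega)\le\frac{2\delta}{1-6\delta}\int_X\Sigma_y^{-1}(Df(x',y))\,d\mu(x').
\]
By \eqref{eqTrace}, the reverse Fatou lemma applies. Then \eqref{eqAvg} gives $\limsup Q\int\ell_W(f)\,d\rho\le\cE(f)/(1-6\delta)$, and we let $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{propUp}(a)}

By Lemma~\ref{lemCore} and separability, there is a countable core $\{f^{(1)},f^{(2)},\dots\}\subset\mathcal C$. Let $W_0^{(i)}$ be a resolving window for $f^{(i)}$. For each $Q$, only finitely many pairs $(i,W)$ satisfy $i\le Q$, $|W|=Q$, and $W\supseteq W_0^{(i)}$. By Lemma~\ref{lemFixed}, we can choose $\epsilon_Q\le Q^{-2}$ such that
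\[
\cE_{W,\epsilon}(f^{(i)})\le Q\int\ell_W(f^{(i)})\,d\rho+\frac1Q
\]
for all these pairs and all $\epsilon\le\epsilon_Q$. A balanced sequence eventually contains any fixed window, so Lemma~\ref{lemLong} gives \eqref{eqUp}. \qed

\section{\label{appUnif}Upper bound under uniform hyperbolicity}

Assume (U). Conditions (H2) and (H3) are immediate. By compactness and $T$-invariance, a single window $W_0=\{0,\dots,n_0\}$ resolves all of $M$. Independence of the generators shows that no nonzero $\zeta\in N_y$ defines a vector in $K_\omega$. Hence $\Sigma_{W_0}$ is uniformly positive definite on $M$. The same follows for $\Sigma$, and for $\Sigma_W$ uniformly in $Q>n_0$. In particular, (H1) holds.

\subsection{Nearby delay vectors differ by a space-time shift}

Let $W\supseteq W_0$ and $\omega,\omega'\in M$, and put $W^\circ=\{q:W_0+q\subseteq W\}$. For $q\in W^\circ$, let $r_q$ be the largest modulus of a component of $F_j'-F_j$ with $j\in W_0+q$. Let $r=\max r_q$, and let $r_e$ be the sum of the values of $r_q$ at the two ends of $W^\circ$. Denote by $\langle q\rangle$ the distance from $q$ to the nearer end of $W$. The next lemma adapts the classical exponential closeness estimate for hyperbolic flows \cite{Bowen72}.

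\begin{lem}\label{lemShadow}
There are $\bar r,C>0$ and $\kappa\in(0,1)$, independent of $W$, with the following property. If $r\le\bar r$, then there are $g\in G$ and $\zeta=(s,\zeta^Y)\in N_y$ such that, with $\omega_\zeta=(\Phi^sx,\exp_y\zeta^Y)$,
\[
|\zeta|\le C\big(r_0+\kappa^{\langle0\rangle}r_e\big),\qquad
\dist(T^qg\omega',T^q\omega_\zeta)\le C\kappa^{\langle q\rangle}r_e\quad(q\in W).
\]
\end{lem}

\begin{proof}
Cover $Z_{W_0}(M)$ by finitely many sets $B$ from Lemma~\ref{lemSlice}. The bi-Lipschitz property gives elements $g_q\in G$, $q\in W^\circ$, with $\dist(g_qT^q\omega',T^q\omega)\le Cr_q$. Since $G$ acts freely on the compact set $M$, the elements $g_{q+1}g_q^{-1}$ tend uniformly to the identity as $r\to0$.

Give $\R\times G$ a bi-invariant Riemannian metric, and denote its identity by $e$. By the inverse function theorem, each point $z$ near $x\in A$ has unique coordinates $(h,w)\in(\R\times G)\times E_x$ near $(e,0)$ such that $hz=\exp_xw$. These coordinates are Lipschitz in $z$, uniformly in $x$.

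Write $x_q=\Phi^{q\tau}x$ and $x_q'=\Phi^{q\tau}x'$. Taking coordinates of $g_qx_q'$ at $x_q$, we obtain $h_q$ and $w_q$ with
\[
h_qx_q'=\exp_{x_q}w_q,\qquad\dist(h_q,(0,g_q))+|w_q|\le Cr_q .
\]
The point $\Phi^\tau(\exp_{x_q}w_q)=h_qx'_{q+1}$ has coordinates $(h_{q+1}h_q^{-1},w_{q+1})$ at $x_{q+1}$. It lies within $o(|w_q|)$ of the point with coordinates $(e,d\Phi^\tau w_q)$. Hence, uniformly as $r\to0$,
\begin{equation}\label{eqRec}
w_{q+1}=d\Phi^\tau w_q+o(|w_q|),\qquad\dist(h_{q+1},h_q)=o(|w_q|).
\end{equation}
Use an adapted norm $|w|=\max(|w^s|,|w^u|)$, for which $d\Phi^\tau|_{E^s}$ and $d\Phi^{-\tau}|_{E^u}$ are strict contractions. For small $\bar r$, \eqref{eqRec} gives
\[
|w_q|\le\kappa\max(|w_{q-1}|,|w_{q+1}|)
\]
at interior indices, with $\kappa<1$. The maximum of $|w_q|$ is thus attained at an end of $W^\circ$, and iteration gives $|w_q|\le C\kappa^{\langle q\rangle}r_e$.

Let $(-s,g)$ be the value of $h_q$ at a midpoint of $W^\circ$. Summing the second relation in \eqref{eqRec} from the midpoint gives $\dist(h_q,(-s,g))\le C\kappa^{\langle q\rangle}r_e$. At $q=0$, this shows that $|s|+\dist(gy',y)\le C(r_0+\kappa^{\langle0\rangle}r_e)$. Define $\zeta^Y$ by $\exp_y\zeta^Y=gy'$. Both estimates now follow for $q\in W^\circ$, and they extend to $W$ because $T$ is Lipschitz on $M$.
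\end{proof}

\subsection{Proof of Proposition~\ref{propUp}(b)}

Put $r_*=(3Q\epsilon\log(1/\epsilon))^{1/2}$. The assumption $\epsilon Q\log Q\to0$ implies $r_*\to0$. By Lemma~\ref{lemGauss}, the event $\{r>r_*\}$ has probability at most $2mQ\epsilon^3=o(\epsilon)$, and $\|r_e\|\le C\sqrt{Q\epsilon}$. Set $\varrho=r_0+Q^{-1/2}r_e$.

On the event $\{r\le r_*\}$, Lemma~\ref{lemShadow} applies for large $Q$. It gives $|\zeta|\le Cr_*$, and also $|\zeta|\le C\varrho$ because the windows are balanced. For every $u\in\mathcal C_0$, Taylor's formula gives
\begin{equation}\label{eqTaylor}
u_q'-u_q=Du(T^q\omega)\zeta+O\big(|\zeta|^2+\kappa^{\langle q\rangle}r_e\big),\qquad q\in W .
\end{equation}

Fix $f\in\mathcal C_0$, and use the test field $\xi=\Sigma_W^{-1}Df$ in Lemma~\ref{lemScore}. Its $C^1_{\rm st}$ norm is bounded independently of $W$. Apply \eqref{eqTaylor} to $f$ and to the components of $F$. Uniformly on $\{r\le r_*\}$, we obtain
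\[
|Z'-Z|\le C\varrho,\qquad J=Df\,\zeta+O\big(|\zeta|^2+r_e/Q\big)=f'-f+o(1)\varrho .
\]
The vector $\xi Z$ is a $G$-invariant function with entries $Q^{-1/2}DF(T^q\omega)\Sigma_W(\omega)^{-1}Df(\omega)$. The orbits of $\omega$ and $g\omega'$ stay within $Cr_*$ of each other throughout $W$. Uniform continuity of $DF$ and $Df$ therefore gives $|\xi Z-(\xi Z)'|=o(1)$, and so $|R|\le o(1)\varrho$.

The variables $J$, $R$, and $f$ are uniformly bounded, so the event $\{r>r_*\}$ contributes $o(\sqrt\epsilon)$ to their norms. Also, $\int\Sigma_W(\xi)\,d\rho=\int\Sigma_W^{-1}(Df)\,d\rho\to\cE(f)$. From \eqref{eqS2} and \eqref{eqS3} we conclude that
\begin{equation}\label{eqBoot}
\|f'-f\|\le\sqrt{\epsilon/2}\,\big(\cE(f)^{1/2}+o(1)\big)+o(1)\|\varrho\| .
\end{equation}
The finitely many components of $F_0,\dots,F_{n_0}$ belong to $\mathcal C_0$. Applying \eqref{eqBoot} to them gives $\|\varrho\|\le C\sqrt\epsilon+o(1)\|\varrho\|$, whence $\|\varrho\|=O(\sqrt\epsilon)$. Substituting this into \eqref{eqBoot} proves \eqref{eqUp} on the core $\mathcal C_0$. \qed

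\section{\label{appEnt}Proof of Theorem~\ref{thmPinsker}}

We write $H$ for entropy and $\mathcal I$ for mutual information under the law of $(\omega,\omega')$, with $W=\{1-Q,\dots,0\}$. The argument for \eqref{eqAbound} gives $p\le e^{2b^2/\epsilon}$ with $b=\operatorname{diam}F(M)$. Hence
\[
\mathcal I(\omega;\omega')=\EE\log p\le2b^2/\epsilon=o(Q).
\]
By linearity and density, it suffices to treat $f=(1_B-\mu(B\mid\Pi))\otimes\psi$, with $B\subseteq X$ measurable and $|\psi|\le1$. Let $\alpha=\{B,B^c\}$, let $\alpha_q=1_B(\Phi^{q\tau}x)$, and let $\mathcal F$ be the $\sigma$-algebra generated by $\Pi$ and $y$ in the variable $\omega$. Then
\[
Pf_q(\omega')=\EE\Big[\psi(y)\big(\EE[\alpha_q\mid\mathcal F,\omega']-\EE[\alpha_q\mid\mathcal F]\big)\Bigm|\omega'\Big].
\]
The inequalities of Jensen and Pinsker give $\|Pf_q\|^2\le\frac12\mathcal I(\alpha_q;\omega'\mid\mathcal F)$.

We use two standard properties of the Pinsker algebra \cite[Chapter~18]{Glasner03}. First, conditioning on $\Pi$ does not change the entropy $h_s=h(\Phi^{s\tau},\alpha)$, for any $s\in\mathbb N$. Second, the tail $\sigma$-algebra of $(\alpha_q)_{q\ge0}$ is contained in $\Pi$. Since
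\[
H(\alpha\mid\Pi)\ge h_s\ge H(\alpha_0\mid\alpha_s,\alpha_{s+1},\dots),
\]
it follows that $h_s\to H(\alpha\mid\Pi)$ as $s\to\infty$.

Let $S\subseteq W$ be a residue class modulo $s$, and put $\alpha_S=(\alpha_q)_{q\in S}$. As $y$ is independent of $x$, we have $H(\alpha_S\mid\mathcal F)\ge|S|h_s$. Subadditivity of conditional entropy then gives
\[
\mathcal I(\omega;\omega')\ge\mathcal I(\alpha_S;\omega'\mid\mathcal F)
\ge\sum_{q\in S}\mathcal I(\alpha_q;\omega'\mid\mathcal F)-|S|\big(H(\alpha\mid\Pi)-h_s\big).
\]
Summing over the $s$ residue classes,
\[
\frac2Q\sum_{q\in W}\|Pf_q\|^2\le\frac sQ\,\mathcal I(\omega;\omega')+H(\alpha\mid\Pi)-h_s .
\]
Let $Q\to\infty$, and then $s\to\infty$. \qed

\end{document}
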